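# A SHORT PROOF OF LINEAR CONVERGENCE FOR TENSOR STOCHASTIC VARIANCE REDUCED GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tensor stochastic variance reduced gradient (TSVRG) algorithm recovers a tensor of low CP or Tucker rank from linear measurements. Li, Xu, Lu, Han and Shen showed that it converges linearly in expectation when the tensor restricted isometry constant satisfies $\delta_{3r}\le 1/71$. Their proof passes through a descent inequality, a co-coercivity lemma, and contraction estimates for gradients projected onto subspaces that change at every step.

In this paper, we replace all of these by the expansion of one square. With the same isometry constant and step sizes, we obtain convergence in mean square, at a smaller rate that does not depend on the length of the inner loop. The argument covers both the theorem as printed and its version with the usual minibatch normalization.

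*Mathematics subject classification:* 15A69, 68W20, 90C26.

*Key words:* Tensor recovery, Stochastic variance reduced gradient, Restricted isometry property, Linear convergence.

## 1. Introduction

Multiway data such as images and videos are often modeled by tensors of low CP or Tucker rank [5]. Given a linear map $\mathcal A:\mathbb R^{n_1\times\cdots\times n_d}\to\mathbb R^m$ and observations $\boldsymbol y\in\mathbb R^m$, one seeks such a tensor by solving

$$
\min_{\mathcal X}\ F(\mathcal X):=\frac1m\|\boldsymbol y-\mathcal A(\mathcal X)\|_2^2\qquad\text{s.t.}\quad \operatorname{rank}(\mathcal X)\le r. \tag{1.1}
$$

Iterative hard thresholding alternates a gradient step with a truncation. It was analyzed for tensors in [9]. A stochastic version was introduced by Nguyen, Needell and Woolf [7] and adapted to the Tucker rank in [2]. Han, Nie, Lu and Ng [3] combined matrix truncation with the variance reduced gradient of Johnson and Zhang [4]. Li, Xu, Lu, Han and Shen [6] extended that method to tensors under the name TSVRG, and their main result [6, Theorem 3.1] is its linear convergence.

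The closest earlier proofs are those of [3] and [6], which follow the same route. They derive a descent inequality and apply it to an auxiliary function to obtain co-coercivity. They then deduce a contraction for projected gradients, use it on subspaces spanned by the iterates, and unroll a recursion over the inner loop.

For deterministic thresholding there is a shorter route, which estimates the bilinear form of the gradient step directly; see Foucart [1] and also [8]. The usual isometry estimate for that form needs two-sided bounds. Here a sampled block has only an upper bound and may even be zero. The lower bound holds only on average, and the next iterate depends on the sampled block.

In this paper, we show that the bilinear form can still be estimated directly. Completing a square leaves an expression in which the lower bound is needed only for an error that is known before the block is drawn. This gives our only lemma. No descent inequality, co-coercivity or subspace projection is used, and taking a maximum disposes of the inner loop. From earlier work we keep the expansion of the best approximation inequality, as in [1], and the three-term splitting of the update from [3, 6]. The constant $\rho$ below already occurs in [7], and the discriminant step is the classical proof of the Cauchy–Schwarz inequality.

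Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 gives examples that explain the hypotheses and are not needed for the proof. Section 5 concludes.

## 2. The TSVRG Algorithm

We write $[M]=\{1,\dots,M\}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. For a random tensor, put $\|\mathcal Z\|_{L^2}=(\mathbb E\|\mathcal Z\|_F^2)^{1/2}$. Rank means either the CP rank, with $r$ a positive integer, or the Tucker rank, with $r$ a tuple of positive integers compared entrywise. In both cases, a linear combination of three tensors of rank at most $r$ has rank at most $3r$.

Let $\mathcal A(\mathcal X)=(\langle\mathcal A_j,\mathcal X\rangle)_{j\in[m]}$. Partition $[m]$ into nonempty blocks $S_1,\dots,S_M$, and let $\mathcal A_{S_i}$ and $\boldsymbol y_{S_i}$ be the corresponding parts of $\mathcal A$ and $\boldsymbol y$. Fix a normalization $0<b\le m/M$ and set

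$$
f_i(\mathcal X)=\frac1b\|\boldsymbol y_{S_i}-\mathcal A_{S_i}(\mathcal X)\|_2^2 .
$$

The choice printed in [6] is $b=1$. The usual choice, made in [2, 7], is $b=m/M$, for which $F$ is the average of the $f_i$. We treat both at once.

TSVRG starts from a fixed tensor $\widetilde{\mathcal X}_0$. Its $k$-th cycle sets $\mathcal X_0=\widetilde{\mathcal X}_k$, computes

$$
\widehat{\mathcal X}_t=\mathcal X_t-\eta\big(\nabla f_{l_t}(\mathcal X_t)-\nabla f_{l_t}(\mathcal X_0)+\nabla F(\mathcal X_0)\big),\qquad \mathcal X_{t+1}=\mathcal H_r(\widehat{\mathcal X}_t) \tag{2.1}
$$

for $t=0,\dots,n-1$, and returns $\widetilde{\mathcal X}_{k+1}=\mathcal X_n$. All indices $l_t$ are independent and uniform on $[M]$, and $\mathbb E$ is the expectation over all of them. The truncation $\mathcal H_r$ maps into the tensors of rank at most $r$. The assumption placed on it in [6] is that, for some $\theta_0\in[1,\infty)$ and at every step,

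$$
\|\mathcal X_{t+1}-\widehat{\mathcal X}_t\|_F\le\theta_0\min_{\operatorname{rank}(\mathcal X)\le r}\|\mathcal X-\widehat{\mathcal X}_t\|_F. \tag{2.2}
$$

## 3. Linear Convergence Analysis

**Definition 3.1** ([2, 6]). *The tensor restricted isometry property (TRIP) holds with constant $\delta=\delta_{3r}\in(0,1)$ if*

$$
(1-\delta)\|\mathcal Z\|_F^2\le\frac1m\|\mathcal A(\mathcal Z)\|_2^2\qquad\text{and}\qquad \frac1b\|\mathcal A_{S_i}(\mathcal Z)\|_2^2\le(1+\delta)\|\mathcal Z\|_F^2
$$

*for all $i\in[M]$ and all $\mathcal Z$ of rank at most $3r$.*

Throughout this section we assume, as in [6], that the TRIP holds with $\delta\le1/71$ and that

$$
\frac{3\delta^--\omega}{3\delta^+\delta^-}<\eta<\frac{3\delta^-+\omega}{3\delta^+\delta^-},\qquad \delta^\pm=2(1\pm\delta),\quad \omega=\sqrt{71\delta^2-72\delta+1}. \tag{3.1}
$$

Put

$$
\gamma=2\eta-\eta^2\delta^+,\qquad \rho=\sqrt{1-\gamma\delta^-},\qquad\theta=2\rho .
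$$

Here $\rho>0$ because $\gamma\le1/\delta^+$. Since $\omega^2=9(\delta^-)^2-\frac{35}4\delta^+\delta^-$, the endpoints in (3.1) are the two roots in $\eta$ of $\rho^2=1/36$. Thus (3.1) says exactly that $\theta<1/3$. In particular, $\gamma>0$.

Let $\mathcal B_0=\frac2m\mathcal A^*\mathcal A$ and $\mathcal B_i=\frac2b\mathcal A_{S_i}^*\mathcal A_{S_i}$ be the Hessians of $F$ and $f_i$. For $0\le i\le M$, write

$$
q_i(\mathcal Z)=\langle\mathcal Z,\mathcal B_i\mathcal Z\rangle\ge0,\qquad \mathcal T_i=\mathrm{Id}-\eta\mathcal B_i .
$$

Since $q_0=\frac bm\sum_{j=1}^Mq_j$ and $b\le m/M$, the TRIP gives

$$
\delta^-\|\mathcal Z\|_F^2\le q_0(\mathcal Z)\le\frac1M\sum_{j=1}^Mq_j(\mathcal Z),\qquad q_i(\mathcal Z)\le\delta^+\|\mathcal Z\|_F^2\quad(0\le i\le M) \tag{3.2}
$$

whenever $\operatorname{rank}(\mathcal Z)\le3r$.

**Lemma 3.1.** *Let $\mathcal U,\mathcal Z$ be square-integrable random tensors whose linear combinations all have rank at most $3r$. Let $i$ be either the constant $0$, or uniform on $[M]$ and independent of $\mathcal Z$. The tensor $\mathcal U$ may depend on $i$. Then*

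$$
|\mathbb E\langle\mathcal U,\mathcal T_i\mathcal Z\rangle|\le\rho\,\|\mathcal U\|_{L^2}\|\mathcal Z\|_{L^2}.
$$

*Proof.* For $s\in\mathbb R$, put $\mathcal V=s\,\mathcal U-\mathcal Z$. Expanding the square and using $q_i(\mathcal V)\le\delta^+\|\mathcal V\|_F^2$, we get

$$
\begin{aligned}
0\le\frac{q_i(\mathcal V+\eta\delta^+\mathcal Z)}{\delta^+}
&\le\|\mathcal V\|_F^2+2\eta\langle\mathcal V,\mathcal B_i\mathcal Z\rangle+\eta^2\delta^+q_i(\mathcal Z)\\
&=s^2\|\mathcal U\|_F^2-2s\langle\mathcal U,\mathcal T_i\mathcal Z\rangle+\|\mathcal Z\|_F^2-\gamma\,q_i(\mathcal Z).
\end{aligned}
$$

By (3.2) and independence, $\mathbb E\,q_i(\mathcal Z)\ge\delta^-\|\mathcal Z\|_{L^2}^2$. Hence

$$
0\le s^2\|\mathcal U\|_{L^2}^2-2s\,\mathbb E\langle\mathcal U,\mathcal T_i\mathcal Z\rangle+\rho^2\|\mathcal Z\|_{L^2}^2\qquad\text{for all }s\in\mathbb R.
$$

The discriminant is therefore nonpositive, which is the claim. □

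**Theorem 3.1.** *Let $\mathcal X^*$ be an optimal solution of (1.1), and suppose that*

$$
\operatorname{rank}(\widetilde{\mathcal X}_0)\le r,\qquad\nabla F(\mathcal X^*)=0,\qquad \|\mathcal X_{t+1}-\widehat{\mathcal X}_t\|_F\le\|\mathcal X^*-\widehat{\mathcal X}_t\|_F\ \text{ at every step}. \tag{3.3}
$$

*Then, for every $n\ge1$ and $k\ge0$,*

$$
\|\widetilde{\mathcal X}_k-\mathcal X^*\|_{L^2}\le c^k\|\widetilde{\mathcal X}_0-\mathcal X^*\|_F,\qquad c=\frac{2\theta}{1-\theta}<1. \tag{3.4}
$$

*In particular,*

$$
\mathbb E\|\widetilde{\mathcal X}_k-\mathcal X^*\|_F\le\kappa^k\|\widetilde{\mathcal X}_0-\mathcal X^*\|_F,\qquad\kappa=\frac{-3\theta^{n+1}+\theta^n+2\theta}{1-\theta}<1. \tag{3.5}
$$

*Proof.* Fix a cycle, and put $\mathcal Z_t=\mathcal X_t-\mathcal X^*$ and $e_t=\|\mathcal Z_t\|_{L^2}$. Each $e_t$ is finite, since $\mathcal Z_t$ takes finitely many values. As $\nabla F(\mathcal X^*)=0$, the update (2.1) reads

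$$
\widehat{\mathcal X}_t-\mathcal X^*=\mathcal T_{l_t}\mathcal Z_t-\mathcal T_{l_t}\mathcal Z_0+\mathcal T_0\mathcal Z_0. \tag{3.6}
$$

Squaring and expanding the last condition in (3.3) gives

$$
\|\mathcal Z_{t+1}\|_F^2\le2\langle\mathcal Z_{t+1},\widehat{\mathcal X}_t-\mathcal X^*\rangle .
$$

Take expectations and apply Lemma 3.1, with $\mathcal U=\mathcal Z_{t+1}$, to each term of (3.6). The lemma applies because $l_t$ is independent of $(\mathcal Z_t,\mathcal Z_0)$, and each pair $\mathcal U,\mathcal Z$ is built from three tensors of rank at most $r$. We obtain $e_{t+1}^2\le\theta e_{t+1}(e_t+2e_0)$, so

$$
e_{t+1}\le\theta(e_t+2e_0).
$$

At $t=0$ the first two terms of (3.6) cancel, so in fact $e_1\le\theta e_0$. Therefore $e=\max_{1\le t\le n}e_t$ satisfies $e\le\theta(e+2e_0)$, that is, $e\le ce_0$. Every cycle thus contracts the error by the factor $c$, which proves (3.4).

Finally, $\mathbb E\|\cdot\|_F\le\|\cdot\|_{L^2}$, and $\kappa=c+(1-c)\theta^n$ lies in $(c,1)$. This gives (3.5). □

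The proof in [6] uses all three conditions in (3.3): the first to apply its lemmas, the second to split the update, and the third in its appeal to the Eckart–Young theorem. The second holds for noiseless data, and the third holds for exact truncation. The statement in [6] does not list these conditions, so we now show that they follow from its printed hypotheses.

**Corollary 3.1** ([6, Theorem 3.1] as printed). *Let $b=1$, let (2.2) hold with any $\theta_0\ge1$, and let $\mathcal X^*$ be an optimal solution of (1.1). Then (3.4) and (3.5) hold for every initial tensor.*

*Proof.* Suppose that some $n_p\ge2$. Take two coordinate tensors $\mathcal U,\mathcal V$ whose indices differ only in mode $p$. They are orthonormal, and their linear combinations have rank at most one. Put $\alpha_j=\langle\mathcal A_j,\mathcal U\rangle$ and $\beta_j=\langle\mathcal A_j,\mathcal V\rangle$.

The upper TRIP bound for $\alpha_j\mathcal U+\beta_j\mathcal V$, on the block containing $j$, gives $(\alpha_j^2+\beta_j^2)^2\le(1+\delta)(\alpha_j^2+\beta_j^2)$. Together with the lower bounds for $\mathcal U$ and $\mathcal V$, this yields

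$$
2(1-\delta)\le\frac1m\sum_{j=1}^m(\alpha_j^2+\beta_j^2)\le1+\delta,
$$

contradicting $\delta\le1/71$.

Hence all $n_p=1$, and every tensor has rank at most $r$. So $\mathcal X^*$ is an unconstrained minimizer of $F$, and (2.2) forces $\mathcal X_{t+1}=\widehat{\mathcal X}_t$. Thus (3.3) holds, and Theorem 3.1 applies. □

The printed normalization $b=1$ therefore admits only scalars. The substantive case is $b=m/M$, which Theorem 3.1 covers in every dimension. Its proof makes no use of the degeneracy at $b=1$.

## 4. Examples

In this section $b=m/M$, $\delta=0.01$ and $\eta=0.49$. Then $\rho^2<0.02<1/36$, so (3.1) holds.

### 4.1. The hypotheses can be met in every dimension

Let $M=100$ and $b=n_1\cdots n_d$. Take $\mathcal A_{S_i}=\sqrt b\,\operatorname{vec}$ for $i<100$ and $\mathcal A_{S_{100}}=0$. Then the TRIP holds. Let $\mathcal X^*$ have Tucker rank at most $r$, and take $\boldsymbol y=\mathcal A(\mathcal X^*)$, $\widetilde{\mathcal X}_0=0$ and exact truncation. Then (3.3) holds as well.

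Here $\mathcal T_{100}=\mathrm{Id}$, so Lemma 3.1 would be false without averaging over $i$. For Gaussian measurements satisfying the TRIP, see [9] and [2, Section 5].

### 4.2. Stationarity and accurate truncation cannot be dropped

Consider $2\times2$ matrices of rank at most one, with $M=1$, $b=m=4$, $\mathcal A=2\operatorname{vec}$ and $\boldsymbol y=\mathcal A(\mathcal Y)$. Then

$$
F(\mathcal X)=\|\mathcal X-\mathcal Y\|_F^2,\qquad\widehat{\mathcal X}_t=0.98\,\mathcal Y+0.02\,\mathcal X_t .
$$

Start from $\mathcal X_0=\operatorname{diag}(0,0.99)$. In both cases below, the unique optimal solution is $\mathcal X^*=\operatorname{diag}(1,0)$, yet the iteration stays at $\mathcal X_0$.

- If $\mathcal Y=\operatorname{diag}(1,0.99)$, then $\widehat{\mathcal X}_0=\operatorname{diag}(0.98,0.99)$, and exact truncation returns $\mathcal X_0$. Only the second condition in (3.3) fails.
- If $\mathcal Y=\mathcal X^*$, then $\widehat{\mathcal X}_0=\operatorname{diag}(0.98,0.0198)$, and the choice $\mathcal H_r(\widehat{\mathcal X}_0)=\mathcal X_0$ satisfies (2.2) with $\theta_0=100$. Only the third condition in (3.3) fails.

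Thus, under the usual normalization, optimality of $\mathcal X^*$ and (2.2) do not suffice for convergence.

## 5. Conclusion

The linear convergence of TSVRG follows from one bilinear inequality, proved by expanding a square. The proof keeps the isometry threshold and the whole step size interval of [6]. It strengthens the conclusion from mean to mean square and lowers the rate from $\kappa$ to $2\theta/(1-\theta)$. Under the usual normalization, an inexact truncation such as the truncated higher-order SVD is covered when it meets the last condition in (3.3). We do not claim that it always does.
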